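# TreeRank Converges at a Near-Optimal Rate: Minimax Bounds for ROC Optimization in Supremum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** TreeRank learns a ranking by splitting the feature space recursively and rebalancing the two classes in every cell. Its known guarantee for approaching the optimal ROC curve in supremum norm is $\exp(-c\sqrt{\log n})$, slower than every power of the sample size, and it deteriorates as the tree gets deeper. We prove that the algorithm is in fact minimax optimal up to one logarithmic factor, at every sufficiently large depth and without pruning. We also determine the minimax rate. If the optimal level sets lie in a class of VC dimension $V$ and satisfy a margin condition of exponent $\gamma\in[0,1]$, the rate is $((V+\gamma\log n)/n)^{(1+\gamma)/(2+\gamma)}$. TreeRank attains it exactly when the class is closed under unions and intersections. For general classes, we show that the extra logarithm can occur.

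## 1 INTRODUCTION

In bipartite ranking, a scoring function should place positive instances above negative ones. The cutoff applied to the score is often chosen after training, so the whole ROC curve matters. A small distance to the optimal curve in supremum norm certifies near-optimal power at every false positive rate. A large area under the curve only certifies this on average.

TreeRank (Clémençon and Vayatis, 2009a) is a decision tree method designed for this goal. In each cell it gives the two classes equal total weight, solves the resulting classification problem, and ranks one child above the other. It is the base learner of ranking forests (Clémençon et al., 2013). It has also been adapted to continuous labels (Clémençon and Achab, 2017) and to similarity learning (Clémençon and Vogel, 2019).

The original analysis assumes a smooth optimal curve and an intersection-stable VC class that contains the optimal level sets. It yields the rate $\exp(-c\sqrt{\log n})$ at a depth of order $\sqrt{\log n}$. The proof compares each empirical cell with the corresponding cell of an ideal tree. An error in one cell changes the class weights used below it, and the exponent of $n$ degrades at every level. To our knowledge, two questions have remained open. Does TreeRank converge at a polynomial rate? What is the best rate that any algorithm can achieve?

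We answer both. A split made with perturbed weights still aims at a point of the optimal curve, so we evaluate each split at the weights it actually used and never compare with an ideal tree. This gives three results.

- TreeRank attains the minimax rate up to one logarithmic factor, at every depth beyond $2\log_2 n$. Neither smoothness nor stability of the class is needed (Theorem 4.1).
- The minimax rate ranges from $\sqrt{V/n}$ without a margin condition to $((V+\log n)/n)^{2/3}$ for strongly concave curves. Our upper and lower bounds match up to constants (Theorem 5.1).
- The logarithmic factor disappears for classes closed under unions and intersections (Theorem 4.2). It cannot be removed in general (Theorem 5.2).

## 2 RELATED WORK

Clémençon et al. (2011) develop splitting and pruning procedures for TreeRank. Clémençon and Vayatis (2009b, 2010) propose a different method, RankOver, which overlays separately trained classifiers. They obtain supremum-norm rates of order $n^{-1/3}$, up to logarithms, under regularity conditions. Fast rates for the area under the curve are studied by Clémençon et al. (2008) and Clémençon and Robbiano (2011). Cheshire and Clémençon (2026) consider the supremum norm with active sampling and a smooth posterior.

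Omniprediction is a closely related problem. Okoroafor et al. (2025) and Gibbs and Tibshirani (2025) compete with a VC class at all misclassification costs simultaneously, at rate $\tilde O(\sqrt{V/n})$, even if the class is misspecified. Those bounds concern other algorithms and do not give the fast rates obtained here. Reductions to weighted classification were used earlier by Langford and Zadrozny (2005). Beygelzimer et al. (2009) add regrets along a tree.

Our proofs use several classical ideas. Without noise, TreeRank is the chord algorithm for approximating a concave curve, and our potential is the triangle area used to analyze that algorithm (Rote, 1992; Daskalakis et al., 2016). The exchange argument in Theorem 4.2 underlies partitioning algorithms for isotonic regression (Maxwell and Muckstadt, 1985; Luss et al., 2012). The margin condition and its exponent come from classification at a single cost (Mammen and Tsybakov, 1999; Massart and Nédélec, 2006).

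## 3 RANKING BY WEIGHTED CLASSIFICATION

### 3.1 Framework

Let $G$ and $H$ be the laws of positive and negative instances on a space $\mathcal X$. We observe independent i.i.d. samples from $G$ and $H$, each of size at least $n\ge2$, with empirical measures $\hat G$ and $\hat H$. A labeled sample fits this description after conditioning on its labels, with $n$ the size of the minority class.

Put $\mu=G+H$, $\hat\mu=\hat G+\hat H$, $\eta=dG/d\mu$ and $L_t=\{\eta>t\}$. We identify sets with their indicators. For a weight $t\in[0,1]$ and a test $\phi:\mathcal X\to[0,1]$, the gain and the regret are

$$W_t(\phi)=(1-t)G\phi-tH\phi=\int\phi\,(\eta-t)\,d\mu,\qquad R_t(\phi)=W_t(L_t)-W_t(\phi).$$

Equivalently,

$$R_t(\phi)=\int\big[\phi\,(t-\eta)_++(1-\phi)(\eta-t)_+\big]d\mu. \tag{1}$$

The empirical gain is $\hat W_t=\hat G-t\hat\mu$.

**Definition 3.1.** A *cut* of a score $s:\mathcal X\to\mathbb R$ is a test $\mathbf 1\{s>u\}+q\mathbf 1\{s=u\}$ with $u\in[-\infty,\infty]$ and $q\in[0,1]$. The curve $\mathrm{ROC}_s$ consists of the points $(H\phi,G\phi)$ over all cuts $\phi$. We write $\mathrm{ROC}^*=\mathrm{ROC}_\eta$ and

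$$\mathcal L(s)=\sup_{\phi\text{ cut of }s}\ \min_{t\in[0,1]}R_t(\phi).$$

**Lemma 3.2.** *If $G\le BH$, then $\mathcal L(s)\le\|\mathrm{ROC}^*-\mathrm{ROC}_s\|_\infty\le(1+B)\mathcal L(s)$.*

Appendix A contains the proof. The original analysis of TreeRank also assumes a bounded likelihood ratio. We state our upper bounds for $\mathcal L$, where this assumption is not needed.

### 3.2 The Algorithm

Fix a class $\mathcal C$ of subsets of $\mathcal X$. Starting from $\mathcal X$, TreeRank splits each cell $A$ using a set

$$C\in\arg\max_{C'\in\mathcal C}\ \hat H(A)\,\hat G(A\cap C')-\hat G(A)\,\hat H(A\cap C').$$

The *upper child* $A\cap C$ is ranked above the *lower child* $A\setminus C$. The output score $\hat s$ is constant on each leaf and follows this order.

The chosen set maximizes $\hat W_t(A\cap\cdot)$ at the weight $t=\hat G(A)/\hat\mu(A)$, which satisfies $\hat W_t(A)=0$. Ties are arbitrary and empty children are allowed. In particular, a cell where the maximum is zero may be left unsplit.

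### 3.3 Assumptions

**Assumption 3.3.** The class $\mathcal C$ contains $\emptyset$ and $\mathcal X$, has VC dimension at most $V$, and satisfies the usual measurability conditions.

Its approximation error is $\beta=\sup_t\inf_{C\in\mathcal C}R_t(C)$. We call $\mathcal C$ *well specified* if it contains every $L_t$, in which case $\beta=0$. For example, half-spaces are well specified when $\eta$ is a monotone function of a linear form.

**Assumption 3.4.** For some $\gamma\in[0,1]$ and $M\ge2$, we have $\mu(|\eta-t|\le u)\le Mu^\gamma$ for all $t\in[0,1]$ and $u>0$.

This always holds with $\gamma=0$. It holds with $\gamma=1$ if the likelihood ratio is bounded and $(\mathrm{ROC}^*)''\le-c<0$.

Throughout, $\lesssim$ hides constants that depend only on $\gamma$ and $M$. For $\delta\in(0,1)$, set

$$r=\left(\frac{V+\gamma\log n+\log(1/\delta)}{n}\right)^{\frac{1+\gamma}{2+\gamma}}.$$

## 4 GUARANTEES FOR TREERANK

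### 4.1 General Classes

**Theorem 4.1.** *Suppose Assumptions 3.3 and 3.4 hold, and put $\bar r=\min(1,r+\beta)$. With probability at least $1-\delta$, every TreeRank score of depth at least $2\log_2n$ satisfies*

$$\mathcal L(\hat s)\lesssim\bar r\log(e/\bar r).$$

The proof is in Appendix B. The algorithm does not need to know $\gamma$, $M$ or $\beta$. The bound survives any reordering of the points inside the cells at depth $\lceil2\log_2n\rceil$, so the tree may be grown to completion.

### 4.2 Classes Closed Under Unions and Intersections

**Theorem 4.2.** *Suppose in addition that $\mathcal C$ is closed under finite unions and intersections. With probability at least $1-\delta$, every TreeRank score of depth at least $2\log_2n$ satisfies $\mathcal L(\hat s)\lesssim r+\beta$.*

Appendix C proves this by showing that each greedy split solves a weighted classification problem on the whole space. Errors then do not accumulate along a branch.

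## 5 OPTIMALITY

### 5.1 The Minimax Rate

**Theorem 5.1.** *Fix $\gamma\in[0,1]$ and let $r_n=((V+\gamma\log n)/n)^{(1+\gamma)/(2+\gamma)}$.*

*(i) For every class satisfying Assumption 3.3, there is an estimator with $\mathbb E\,\mathcal L(\hat s)\lesssim r_n$ whenever the class is well specified and Assumption 3.4 holds.*

*(ii) Let $n\ge n_0(\gamma)$ and $3\le V\le n$, with both samples of size $n$. There are a class satisfying Assumption 3.3 and a finite family of pairs $(G,H)$ such that every estimator has*

$$\max_{(G,H)}\mathbb E\,\|\mathrm{ROC}^*-\mathrm{ROC}_{\hat s}\|_\infty\gtrsim r_n.$$

*For each pair in the family, the class is well specified, $G\le\frac32H$, and Assumption 3.4 holds with an absolute constant $M$.*

See Appendix D. The additive term $\log n$ is the price of being accurate at all false positive rates at once. The estimator in (i) searches over chains in $\mathcal C$, and we do not claim that it is efficient.

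### 5.2 The Logarithmic Factor

**Theorem 5.2.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $c_1\log n\le V\le c_0n$, with both samples of size $n$. There are a pair $G\le7H$, satisfying Assumption 3.4 with $\gamma=1$ and an absolute $M$, and a well-specified class satisfying Assumption 3.3, such that with probability at least $1/2$ every TreeRank score of depth at least $2\log_2n$ has*

$$\mathcal L(\hat s)\gtrsim(V/n)^{2/3}\log(n/V).$$

Theorem 4.1 is therefore tight in this range. In the construction of Appendix E, each split along one branch overfits slightly and misplaces a fresh block of instances.

## 6 CONCLUSION

The error of TreeRank grows at most additively with depth, and only logarithmically many levels contribute. The algorithm is therefore within one logarithmic factor of the minimax rate, which we have identified. We do not know whether that exact rate can be reached for every VC class with polynomially many calls to a weighted classification oracle.

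# Supplementary Materials

## A Technical Lemmas

Write $\xi_t=\hat W_t-W_t$ and $|S|_t=\int_S|\eta-t|\,d\mu$. Then $R_t(C)=|C\triangle L_t|_t$.

**Proof of Lemma 3.2.** Let $\phi$ be a cut with $H\phi=\alpha$. Let $\phi^*$ be a cut of $\eta$, at some level $t^*\in[0,1]$, with $H\phi^*=\alpha$. Then

$$R_t(\phi)\ge W_t(\phi^*)-W_t(\phi)=(1-t)\big(\mathrm{ROC}^*(\alpha)-G\phi\big),$$

with equality at $t=t^*$. The equality gives the first inequality of the lemma. Since $\eta\le B/(1+B)$ almost everywhere, (1) shows that $\min_tR_t(\phi)$ is attained at some $t\le B/(1+B)$. This gives the second. ∎

We use one standard empirical process bound. It combines the entropy bound of Haussler (1995), Corollary 5.1 of Chernozhukov et al. (2014) with envelope $\mathbf 1_E$, and the inequality of Bousquet (2002).

**Fact A.1.** *Let $\hat P$ be the empirical measure of at least $n$ independent draws from $P$. Let $\mathcal S$ be a class of VC dimension at most $v$, with $v\ge1$, whose members lie in a set $E$ with $P(E)\le m$. For $0<s\le m$ and $x>0$, with probability at least $1-e^{-x}$,*

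$$\sup_{S\in\mathcal S,\ P(S)\le s}|\hat P(S)-P(S)|\lesssim\sqrt{s\ell/n}+\ell/n,\qquad \ell=v\log(em/s)+x.$$

**Lemma A.2.** *Suppose Assumption 3.4 holds. Let $\mathcal S$ have VC dimension at most $v$, with $v\ge1$, and let $z\ge v+\gamma\log n+\log(1/\delta)$. With probability at least $1-\delta/3$, for all $t$ and all $S\in\mathcal S$,*

$$|\xi_t(S)|\le\tfrac12|S|_t+O\big((z/n)^{(1+\gamma)/(2+\gamma)}\big).$$

*Proof.* For $\gamma=0$, apply Fact A.1 to $G$ and $H$ with $s=m=1$. Now let $\gamma>0$ and $h=(z/n)^{1/(2+\gamma)}$. We may assume $h\le1$.

For each $t'\in h\mathbb Z\cap[0,1]$, partition $\mathcal X$ into the shells

$$E_0=\{|\eta-t'|\le2h\},\qquad E_j=\{2^jh<|\eta-t'|\le2^{j+1}h\}\quad(1\le j\le\log_2(1/h)).$$

We have $\mu(E_j)\le m_j:=M2^{j+1}h^\gamma$. Apply Fact A.1 to $G$ and $H$ on each shell, with $s=2^{-i}m_j$ for $0\le i\le2j+1$, and with $x$ a large constant multiple of $(j+1)z$. There are at most $n+1$ values of $t'$, so the failure probabilities sum to at most $\delta/3$. Outside these failures,

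$$|\xi_t(S\cap E_j)|\lesssim\sqrt{\big(\mu(S\cap E_j)+2^{-j}h^\gamma\big)(j+1)h^{2+\gamma}}+(j+1)h^{2+\gamma}.$$

Given $t$, choose $t'$ within $h$ of it. The shell $E_0$ contributes $O(h^{1+\gamma})$. For $j\ge1$ we have $|\eta-t|\ge2^{j-1}h$ on $E_j$. The AM–GM inequality therefore bounds the contribution of $E_j$ by

$$\tfrac12|S\cap E_j|_t+O\big((j+1)(2^{-j/2}+h)\,h^{1+\gamma}\big).$$

Sum over $j$ and use $h\log^2(e/h)\lesssim1$. ∎

**Lemma A.3.** *Fix $A$, $t$ and $\rho$. Suppose that $|\xi_t(S\cap A)|\le\frac12|S\cap A|_t+\rho$ whenever $S=L_t\setminus C$ or $S=C\setminus L_t$ with $C\in\mathcal C$. Put*

$$e(C)=|A\cap(C\triangle L_t)|_t,\qquad\hat e(C)=\hat W_t(A\cap L_t)-\hat W_t(A\cap C).$$

*Then $\frac12e(C)-2\rho\le\hat e(C)\le\frac32e(C)+2\rho$ for all $C\in\mathcal C$. If $C$ maximizes $\hat W_t(A\cap\cdot)$ over $\mathcal C$ up to $\zeta$, then $e(C)\le3\beta+8\rho+2\zeta$.*

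*Proof.* The first claim follows from

$$\hat e(C)-e(C)=\xi_t(A\cap L_t\setminus C)-\xi_t(A\cap C\setminus L_t).$$

For the second, every $C'\in\mathcal C$ satisfies $\hat e(C)\le\hat e(C')+\zeta\le\frac32R_t(C')+2\rho+\zeta$. Take the infimum over $C'$. ∎

## B Proof of Theorem 4.1

Since $\mathcal L\le1$, we may assume $\bar r\le1/4$. In this section we write $r$ for $\bar r$, so that $\beta\le r$. Put

$$h=r^{1/(1+\gamma)},\qquad z=nhr,\qquad D=\lceil2\log_2(1/r)\rceil.$$

Then $z\ge V+\gamma\log n+\log(1/\delta)$ and $4\le D\le\lceil2\log_2n\rceil$.

### B.1 A Good Event

Let $\mathcal S$ consist of the sets $C\cap\{\eta\in I\}$ and $C^c\cap\{\eta\in I\}$, where $C\in\mathcal C$ and $I$ is an interval. Let $\mathcal B$ consist of the sets $S\cap A$ and $S\setminus A$, where $S\in\mathcal S$ and $A$ is an intersection of at most $D$ members of $\mathcal C$ or their complements. By Sauer's lemma, the VC dimensions of these classes are $O(V)$ and $O(VD\log D)$ (see Blumer et al., 1989). Every cell of depth at most $D$ belongs to $\mathcal B$.

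With probability at least $1-\delta$, the following hold for all $t\in[0,1]$ and $w\in(0,1]$:

$$|\xi_t(S)|\le\tfrac12|S|_t+O(r)\qquad(S\in\mathcal S), \tag{2}$$

$$|\xi_t(S)|\le\tfrac12|S|_t+\varepsilon\qquad(S\in\mathcal B), \tag{3}$$

$$|\xi_t(S)|\le w\mu(S)+O(D^3hr/w)\qquad(S\in\mathcal B). \tag{4}$$

Here $r\le\varepsilon\lesssim(D\log D)^{2/3}r$. Bounds (2) and (3) come from Lemma A.2. For (4), apply Fact A.1 with $m=1$ and the $O(D)$ dyadic values of $s$ between $z/n$ and $1$. We can take $\ell\lesssim zD^3$, and AM–GM gives the stated form.

From now on we work on this event. For a cell $A$ split by $C$ at weight $t$, call $e_A=|A\cap(C\triangle L_t)|_t$ its *local regret*. By (3) and Lemma A.3, after enlarging $\varepsilon$ by a constant factor,

$$e_A\le\varepsilon\quad\text{for every cell of depth less than }D. \tag{5}$$

### B.2 Following a Cut

Fix a cut $\phi$ of $\hat s$. There is a cell $A_D$ of depth $D$ such that $\phi=1$ on the cells ranked above it and $\phi=0$ on those ranked below. Let $A_0\supset\dots\supset A_D$ be the path to it, with weights $t_j$.

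Start from $[a_0,b_0]=[0,1]$. If $A_{j+1}$ is the upper child, set $(a_{j+1},b_{j+1})=(t_j,b_j)$. Otherwise set $(a_{j+1},b_{j+1})=(a_j,t_j)$. Define

$$X_j=\hat W_{a_j}(A_j),\qquad Y_j=-\hat W_{b_j}(A_j),\qquad\sigma_j=\min(X_j,Y_j).$$

Stop at the first index $J$ with $\sigma_J\le12\varepsilon$. Section B.3 shows that such an index $J\le D$ exists.

For $j<J$ we have $X_j=\hat\mu(A_j)(t_j-a_j)>0$ and $Y_j=\hat\mu(A_j)(b_j-t_j)>0$. Hence the intervals $[a_j,b_j]$ are nested.

By (5), applied at the ancestors that set $a_j$ and $b_j$,

$$\int_{A_j}(a_j-\eta)_+\,d\mu\le\varepsilon,\qquad\int_{A_j}(\eta-b_j)_+\,d\mu\le\varepsilon.$$

Together with (3), this shows that every cell $S\subset A_j$ of depth at most $D$ satisfies

$$\hat W_{a_j}(S)\ge\tfrac12|S|_{a_j}-3\varepsilon,\qquad-\hat W_{b_j}(S)\ge\tfrac12|S|_{b_j}-3\varepsilon. \tag{6}$$

Choose $t=a_J$ if $\sigma_J=X_J$, and $t=b_J$ otherwise. Then (6) gives $|A_J|_t\le30\varepsilon$.

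Consider the set $U=A_j\setminus A_{j+1}$ for $j<J$. If $U$ is an upper child, then $\phi=1$ on $U$ and $t\le t_j$. Its contribution to (1) is

$$\int_U(t-\eta)_+\,d\mu\le\int_U(t_j-\eta)_+\,d\mu\le e_{A_j}.$$

The case of a lower child is symmetric. Therefore

$$R_t(\phi)\le30\varepsilon+\sum_{j<J}e_{A_j}. \tag{7}$$

### B.3 A Contracting Potential

For $j<J$, put $\Psi_j=X_jY_j/(b_j-a_j)$ and $d_j=\min(t_j-a_j,\,b_j-t_j)\le1/2$. Since $X_j+Y_j=\hat\mu(A_j)(b_j-a_j)$ and $\sigma_j=\hat\mu(A_j)d_j$,

$$\frac{\sigma_j^2}{2d_j}\le\Psi_j\le\hat\mu(A_j)^2d_j. \tag{8}$$

We claim that $\Psi_{j+1}\le\Psi_j/2$ whenever $j+1<J$. By symmetry, assume that $A_{j+1}$ is the upper child. Let $U$ be the lower child and $q=\hat\mu(A_{j+1})/\hat\mu(A_j)$. Using $\hat W_{t_j}(A_j)=0$ and (6),

$$X_{j+1}=-\hat W_{t_j}(U)=(1-q)X_j-\hat W_{a_j}(U)\le(1-q)X_j+3\varepsilon.$$

Also, $X_{j+1}+Y_{j+1}=qY_j$ and $b_j-t_j=(b_j-a_j)Y_j/(X_j+Y_j)$. It follows that

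$$\frac{\Psi_{j+1}}{\Psi_j}=\Big(\frac{X_{j+1}}{X_j}+\frac{X_{j+1}}{Y_j}\Big)\cdot\frac{Y_{j+1}}{Y_j}.$$

The two factors are positive, and their sum is $X_{j+1}/X_j+q\le1+3\varepsilon/X_j\le5/4$. Their product is thus at most $25/64$, which proves the claim.

If the path had not stopped by depth $D$, then $\Psi_D\le2^{-D}\Psi_0=2^{-D}\le r^2$. But (8) would give $\Psi_D\ge\sigma_D^2>r^2$. Hence $J\le D$.

It remains to bound the sum in (7) by $O(Dr)$. Put $u=D^5h$. Call an index $j<J$ *narrow* if $d_j<u$, and *wide* otherwise.

### B.4 Few Indices Are Narrow

Let $j$ be narrow and $A=A_j$. By symmetry, suppose $\sigma_j=X_j$. By (6), $|A|_{a_j}\le3\sigma_j\le3u\hat\mu(A)$. The margin condition and Markov's inequality give

$$\mu(A)\le M(12u)^\gamma+\hat\mu(A)/4.$$

Since $\hat\mu-\mu=\xi_0-\xi_1$, bound (4) with $w=1/2$ gives $\hat\mu(A)\le2\mu(A)+O(D^3hr)$. These two inequalities imply $\hat\mu(A)\lesssim D^5h^\gamma$. By (8),

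$$D^{-5}r^2/h\lesssim\Psi_j\lesssim D^{15}r^2/h.$$

The potential at least halves at each step, so there are $O(\log D)$ narrow indices. By (5), they contribute $O(\varepsilon\log D)=O(Dr)$ to (7).

### B.5 Wide Indices Have Local Regret $O(r)$

Let $j$ be wide. Write $A=A_j$, $t=t_j$, $w=D^3h$ and $Z=\{|\eta-t|\le w\}$. Note that $w\le d_j/2$.

A point of $Z\setminus A$ left the path at some index $i<j$. If it left through an upper child, then $\eta\le b_j-d_j/2\le t_i-d_j/2$ at that point. If it left through a lower child, then $\eta\ge t_i+d_j/2$. In both cases, split $i$ misclassified it by a margin of at least $d_j/2$. By (5),

$$w\,\mu(Z\setminus A)\le2wD\varepsilon/d_j\le2\varepsilon/D\lesssim r. \tag{9}$$

Let $S=L_t\setminus C$ or $S=C\setminus L_t$, with $C\in\mathcal C$. Both $S\cap Z$ and $S\setminus Z$ belong to $\mathcal S$. Decompose

$$\xi_t(S\cap A)=\xi_t(S\cap Z)-\xi_t(S\cap Z\setminus A)+\xi_t(S\cap A\setminus Z).$$

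We bound the three terms in absolute value.

- By (2) and (9), the first is at most $\frac12|S\cap Z\cap A|_t+O(r)$.
- By (4) and (9), the second is $O(r)$.
- By (4) with parameter $w/2$, the third is at most $\frac12|S\cap A\setminus Z|_t+O(r)$, because $|\eta-t|>w$ outside $Z$.

Thus Lemma A.3 applies with $\rho=O(r)$, and $e_A\lesssim r$.

There are at most $D$ wide indices and $\varepsilon\lesssim Dr$. Hence (7) gives $\min_tR_t(\phi)\lesssim Dr$ for every cut $\phi$. ∎

## C Proof of Theorem 4.2

We prove the following by induction. Each cell has the form $A=K\setminus K'$, where $K'\subset K$ both belong to $\mathcal C$ and $K'$ is the set of points ranked above $A$. Moreover, for some $a\le b$, the set $K$ maximizes $\hat W_a$ over $\mathcal C$ and $K'$ maximizes $\hat W_b$. At the root, take $(K,K',a,b)=(\mathcal X,\emptyset,0,1)$.

For such a cell, $X=\hat W_a(A)$ and $Y=-\hat W_b(A)$ are nonnegative, so its weight $t$ lies in $[a,b]$. If $A$ contains no sample point, take any $t\in[a,b]$.

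Let $C'\in\mathcal C$. Comparing $K$ with $K\cup C'$, and $K'$ with $K'\cap C'$, gives

$$\hat W_t(C'\setminus K)\le\hat W_a(C'\setminus K)\le0,\qquad\hat W_t(K'\setminus C')\ge\hat W_b(K'\setminus C')\ge0.$$

If TreeRank chooses $C$, it follows that

$$\hat W_t(C')\le\hat W_t(K')+\hat W_t(A\cap C')\le\hat W_t\big(K'\cup(A\cap C)\big).$$

The last set equals $K'\cup(K\cap C)$, so it belongs to $\mathcal C$ and maximizes $\hat W_t$. This proves the statement for both children, with intervals $[t,b]$ and $[a,t]$.

In particular, the lower child has $\hat W_a\ge0$ and the upper child has $\hat W_b\le0$. The computation of Section B.3 now holds without an error term. An upper child with a fraction $q$ of the empirical mass has $X'\le(1-q)X$ and $Y'\le qY$, and the lower child is symmetric. So $XY$ drops by a factor of at least 4 at each level, and every leaf has $\min(X,Y)\le n^{-2}$.

At a leaf, there is therefore a weight $t\in\{a,b\}$ at which both $K$ and $K'$ maximize $\hat W_t$ up to $n^{-2}$. Apply Lemma A.2 to the class $\mathcal S$ of Section B.1, and then Lemma A.3 with $A=\mathcal X$. Both sets have regret $O(r+\beta)$ at $t$. Every cut is a convex combination of the sets $K$ and $K'$ of some leaf, and $R_t$ is affine. ∎

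## D Proof of Theorem 5.1

### D.1 Upper Bound

Let $\hat R_t(C)=\max_{C'\in\mathcal C}\hat W_t(C')-\hat W_t(C)$. Among finite chains $\emptyset=K_0\subset\dots\subset K_N=\mathcal X$ in $\mathcal C$, choose one that minimizes

$$\max_i\ \min_t\ \max\{\hat R_t(K_{i-1}),\hat R_t(K_i)\}.$$

A minimizer exists because this objective takes finitely many values. Output $\hat s=\sum_i\mathbf 1_{K_i}$.

By Lemmas A.2 and A.3, with probability at least $1-\delta$, all $t$ and all $C\in\mathcal C$ satisfy

$$\hat R_t(C)\le\tfrac32R_t(C)+O(r),\qquad R_t(C)\le2\hat R_t(C)+O(r).$$

Consider the chain formed by the sets $L_{i/n}$, $0\le i\le n$, and $\mathcal X$. Any two consecutive sets have regret at most $2/n$ at a common weight. The objective of this chain is therefore $O(r)$, and so is that of the chosen chain. Every cut of $\hat s$ is a convex combination of consecutive sets, so $\mathcal L(\hat s)\lesssim r$. The estimator does not depend on $\delta$, and integrating the tail bound proves (i).

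### D.2 Lower Bound

**Construction.** Fix an integer $v\ge1$ and $h\in(0,1]$. Put $m=\lfloor h^{-\gamma}\rfloor$, so that $h\le h^\gamma\le1/m\le2h^\gamma$. Let $H$ be uniform on $\mathcal X=[m]\times[v]\times\{\pm1\}\times(0,1)$. For $\theta\in\{\pm1\}^{m\times v}$, let $G_\theta$ have the following density with respect to $H$:

$$\Phi_\theta(l,j,\kappa,x)=\lambda_l+\tfrac h2\,\theta_{lj}\,\kappa\,x,\qquad\lambda_l=\tfrac12+\frac{l-1/2}{m}.$$

This function has mean one and takes values in $[1/2,3/2]$.

For a fixed index $l$, the values of $\Phi_\theta$ are uniform on an interval of length $h$, and these intervals are disjoint. For $u\le1$ and any $\lambda$, therefore,

$$H(|\Phi_\theta-\lambda|\le u)\le\frac{2um+2}{m}\min(1,2u/h)\le10u^\gamma.$$

Since $\eta=\Phi_\theta/(1+\Phi_\theta)$ and $\mu\le\frac52H$, Assumption 3.4 holds with an absolute $M$.

Let $\mathcal C$ consist of all upper level sets of all the $\Phi_\theta$. Each such set depends on at most one row of $\theta$, so it is also a level set for a matrix with identical rows. Thus $\mathcal C$ is a union of $2^v$ chains. If it shatters $d$ points, then $2^d\le2^v(d+1)$, which forces $d\le2v+1$.

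**Reduction to estimating signs.** The number $\alpha_l=H(\Phi_\theta>\lambda_l)$ does not depend on $\theta$. Let $\phi_l$ be a cut of $\hat s$ with $H\phi_l=\alpha_l$. Then

$$\mathrm{ROC}^*(\alpha_l)-\mathrm{ROC}_{\hat s}(\alpha_l)=\int|\Phi_\theta-\lambda_l|\,\big|\phi_l-\mathbf 1\{\Phi_\theta>\lambda_l\}\big|\,dH.$$

For fixed $\phi_l$, the part of this integral over the points with indices $(l,j)$ depends only on $\theta_{lj}$. Its two possible values sum to $h/(4mv)$. Let $\hat\theta_{lj}$ be the sign that gives the smaller value. Then

$$\|\mathrm{ROC}^*-\mathrm{ROC}_{\hat s}\|_\infty\ge\frac{h^{1+\gamma}}{8v}\max_l\#\{j:\hat\theta_{lj}\ne\theta_{lj}\}. \tag{10}$$

Bound the Kullback–Leibler divergence by the $\chi^2$ divergence. If two matrices differ in $k$ signs, the divergence between the laws of the data is at most

$$\frac{2knh^2}{mv}\le\frac{4knh^{2+\gamma}}v.$$

**The term $V$.** Take $v=\lfloor(V-1)/2\rfloor$ and $h^{2+\gamma}=v/(8n)$. By Pinsker's inequality, flipping one sign changes the law of the data by at most $1/2$ in total variation. Under a uniform prior on $\theta$, each sign is therefore estimated wrongly with probability at least $1/4$. By (10), the expected loss is at least $h^{1+\gamma}/32\gtrsim(V/n)^{(1+\gamma)/(2+\gamma)}$.

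**The term $\log n$.** Let $\gamma>0$. Take $v=1$ and $h^{2+\gamma}=\gamma\log n/(128n)$. For large $n$ we have $\log m\ge(\gamma/4)\log n$. The $m$ sign vectors with a single negative entry have pairwise divergences at most $(\log m)/4$. By Fano's inequality, $\hat\theta\ne\theta$ with probability at least $1/2$ under one of them. By (10), the expected loss is $\gtrsim(\log n/n)^{(1+\gamma)/(2+\gamma)}$.

Choosing the construction with the larger bound proves (ii). ∎

## E Proof of Theorem 5.2

We first fix a large absolute constant $\kappa$. We then take $c_1$ large and $c_0$ small in terms of $\kappa$.

**Construction.** Put $v=\lfloor V/2\rfloor$, $m=\lceil\kappa(n/v)^{1/3}\rceil$ and $\omega=1/m$. On $\mathcal X=[0,1]$, let $dG=2\eta\,dx$ and $dH=2(1-\eta)\,dx$. The function $\eta$ rises linearly from $1/8$ to $1/4$ on $[0,\omega)$, equals $(1+x)/3$ on $[\omega,1-\omega]$, and satisfies $\eta(1-x)=1-\eta(x)$. Then $G\le7H$, and Assumption 3.4 holds with $\gamma=1$ and an absolute $M$.

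For $2\le i\le m$, divide the *window* $I_i=((i-1)\omega,i\omega]$ into $v$ equal *pieces*. Associate with it the *block* $Q_i=((i-1)\omega^2,i\omega^2)\subset[0,\omega)$. A *decoy* is a set

$$(i\omega,1]\cup P\cup Q_i,$$

where $P$ is a union of pieces of $I_i$. Let $\mathcal C$ consist of the decoys and all half-lines $(y,1]$ and $[y,1]$. This class is well specified. It has at most $d+1+m2^v$ traces on $d$ points, and $m\le2^{v-1}$, so its VC dimension is at most $2v$.

**Three events.** Each of the following has probability at least $7/8$.

(a) The event of Section B.1 holds. Here $r\asymp\kappa^2\omega^2$ and $D\asymp\log(1/\omega)$. By (5), and by (4) with $w=\omega$, every cell of depth less than $D$ has $e_A\le\omega^{3/2}$ and $\sup_t|\xi_t(A)|\le3\omega$.

(b) Every interval $I$ and weight $t$ satisfy $|\xi_t(I)|\le\frac12|I|_t+\omega^2$. This follows from Lemma A.2, since $V\ge c_1\log n$.

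(c) Put $\tau=\sqrt{\omega/(vn)}$. Call a piece $S$ *lucky* if $(\hat G-G)(S)\ge\tau$ and $(H-\hat H)(S)\ge\tau$. Every window has at least $p_0v$ lucky pieces, where $p_0>0$ is absolute and does not depend on $\kappa$.

To justify (c), note that the counts in a piece are binomial, with a large mean of order $n\omega/v$. By the Berry–Esseen theorem, each piece is lucky with probability at least $2p_0$ for an absolute $p_0>0$. The indicators of these events are negatively associated, so the Chernoff bound applies (Dubhashi and Ranjan, 1998). The failure probability is at most $me^{-p_0v/4}$.

**The lowest branch.** Assume all three events hold, and always follow the lower child. Starting from $y_0=1$, we show by induction that

$$(\omega,y_j-\omega]\subset A_j\subset[0,y_j]$$

and that $A_j$ has lost exactly $j$ blocks, those of the windows ending at $y_1,\dots,y_j$. We perform the inductive step as long as $y_j\ge\omega^{1/4}$.

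By (a), the weight of $A_j$ is $t=(1+x_j)/3$ with

$$x_j=y_j/2+O(\omega/y_j)=y_j/2+O(\omega^{3/4}).$$

Thus $L_t=(x_j,1]$. For some $y$, the chosen set agrees with $(y,1]$ outside $[0,\omega]\cup(y-\omega,y]$. Misclassifying an interval of length $\ell$ adjacent to $x_j$ costs $\ell^2/3$. Since $e_{A_j}\le\omega^{3/2}$, we get $|y-x_j|\le2\omega^{3/4}$.

Suppose the chosen set were a half-line. It would differ from $L_t$ on an interval inside $A_j$. By (b), its empirical gain on $A_j$ would exceed that of $L_t$ by at most $\omega^2$.

Now take the window $I_i$ containing $x_j$, and let $P$ be the union of its lucky pieces. Then $\xi_t(P)\ge p_0v\tau\ge p_0\kappa^{3/2}\omega^2$ and $W_t(P)\ge-\omega^2$. By (b), the empirical gain of the corresponding decoy on $A_j$ exceeds that of $L_t$ by

$$\hat W_t(P)-\hat W_t\big((x_j,i\omega]\big)+\hat W_t(Q_i)\ge(p_0\kappa^{3/2}-8)\,\omega^2.$$

For large $\kappa$ this is more than $\omega^2$, so TreeRank must choose a decoy. The window of that decoy ends at $y_{j+1}=y_j/2+O(\omega^{3/4})$. It differs from all earlier windows, so a new block goes to the upper child. This completes the induction.

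**The resulting error.** The induction runs for $J\asymp\log(1/\omega)$ steps, with $J\le D$ and $y_J\ge\omega^{1/4}/3$. The complement of $A_J$ is a cut of $\hat s$. It includes $J$ blocks, of total $\mu$-mass $2J\omega^2$, on which $\eta\le1/4$. It excludes $(\omega,y_J-\omega]$, which has larger mass and on which $\eta\ge1/3$. By (1), its regret at any weight $t$ is at least

$$2J\omega^2\big[(t-\tfrac14)_++(\tfrac13-t)_+\big]\ge\frac{J\omega^2}6\gtrsim(V/n)^{2/3}\log(n/V).\qquad∎$$
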